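\documentclass{siamart190516}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,dsfont}

\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fH}{\mathfrak{H}}
\newcommand{\fV}{\mathfrak{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ddt}{\tfrac{\rm d}{{\rm d}t}}
\newcommand{\yref}{y_{\rm ref}}
\let\div\relax
\DeclareMathOperator{\div}{div}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\esssup}{ess\,sup}
\renewcommand{\theenumi}{{\rm(\roman{enumi})}}
\renewcommand{\labelenumi}{\theenumi}

\title{Limits of robustness in funnel control of the Fokker-Planck equation for a perturbed Ornstein-Uhlenbeck process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For the Fokker-Planck equation of an $n$-dimensional Ornstein-Uhlenbeck process, funnel control of the mean is known to work with bounded input under every bounded additive disturbance of zero mass. We study how large a perturbation~$f$ of the drift this property survives. Let $c$ be the diffusion coefficient and $\gamma$ the smallest eigenvalue of the symmetric positive definite drift matrix. We prove feasibility under an explicit small-gain condition. It admits all of the above disturbances if $|f(t,x)|\le\kappa\sqrt{\log|x|}$ for large~$|x|$ with $\kappa<\sqrt{2c\gamma}$. If $\gamma$ is a multiple eigenvalue and $f$ may depend on time, then the condition is sharp, including its constant. For $n\ge2$ and every such drift matrix we also construct a smooth time-invariant $f=O(\sqrt{\log|x|})$ and an arbitrarily small, decaying disturbance for which no bounded input keeps the mean in a prescribed ball. Both constructions use the fact that disturbed solutions may change sign.
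\end{abstract}

\section{Introduction}

This work concerns the robustness of output tracking for the controlled Fokker-Planck equation
\begin{equation}\label{eq:FPE}
\begin{aligned}
\dot p(t,x)&=\div\Big(c\nabla p(t,x)+p(t,x)\big(\Gamma x-f(t,x)-g(u(t))\big)\Big)+d(t,x),\\
p(0,x)&=p_0(x),\qquad y(t)=\int_{\R^n}x\,p(t,x)\dd x
\end{aligned}
\end{equation}
on $\R^n$, with $c>0$, $\Gamma=\Gamma^\top>0$, input~$u$ and output~$y$. For $f=0$ and $d=0$ it describes an Ornstein-Uhlenbeck process. Berger~\cite[Thm.~5.1]{Berg21} proved for $f=0$ that the funnel controller of~\cite{BergIlch21,IlchRyan02} keeps $y$ within a prescribed distance of a reference signal, with bounded input and state. His result holds for every disturbance~$d$ which has zero mass and is bounded in a weighted $L^2$-space, however large it is. The proof rests on a closed differential equation for~$y$, which is lost when the drift is nonlinear.

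We ask how far this theorem extends to $f\ne0$. One might expect every sublinear~$f$ to be harmless, since it is dominated by~$\Gamma x$. For $n\ge2$ the critical growth is in fact $\sqrt{\log|x|}$. Let $\gamma$ be the smallest eigenvalue of~$\Gamma$, let $p_0$ have mass one, and set
\begin{equation}\label{eq:gain}
\begin{aligned}
L(f)&:=\limsup_{|x|\to\infty}\ \sup_{t\ge0}\frac1{|x|}\exp\Big(\frac{|f(t,x)|^2}{2c\gamma}\Big),\\
\Theta(f,d)&:=\sqrt{\frac{2\pi c}{\gamma^3}}\;L(f)\,\esssup_{t\ge0}\|d(t)\|_{L^1(\R^n)},
\end{aligned}
\end{equation}
with $\Theta(f,d):=\infty$ if $L(f)=\infty$. Under the standing assumptions of Subsections~\ref{Ssec:class} and~\ref{Ssec:obj} we prove the following.
\begin{enumerate}
\item If $\Theta(f,d)<1$, then the unmodified funnel controller achieves tracking with bounded input and state (Theorem~\ref{Thm:pos}). The field~$f$ need only be measurable. If $|f(t,x)|\le\kappa\sqrt{\log|x|}$ for large~$|x|$ with $\kappa<\sqrt{2c\gamma}$, then $L(f)=0$ and the size of~$d$ is unrestricted.
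\item If $\gamma$ is a multiple eigenvalue, for instance if $\Gamma=\gamma I_n$ with $n\ge2$, then ``$<1$'' cannot be replaced by ``$\le1$''. A time-varying pair $(f,d)$ with $\Theta(f,d)\le1$, chosen causally from the input, forces the input to grow at least like~$\sqrt t$ if the error stays in the funnel (Theorem~\ref{Thm:sharp}). This holds however the input is generated. In particular, $\sqrt{2c\gamma}$ is optimal in this case.
\item For $n\ge2$, every~$\Gamma$ and every ball, there are a smooth time-invariant field $f=O(\sqrt{\log|x|})$ and an arbitrarily small disturbance tending to zero for which no bounded input keeps $y$ in that ball (Theorem~\ref{Thm:auto}). Here it does not even help to know $f$ and~$d$ in advance.
\end{enumerate}

The number $\Theta$ is a loop gain. A disturbance of zero mass injects equal amounts of positive and negative mass, and for $f=0$ these cancel at rate~$\gamma$. A force of size~$K$ can hold them in two separate wells, where they survive for the Kramers time $\tau\approx\sqrt{2\pi c/\gamma}\,K^{-1}e^{K^2/(2c\gamma)}$, cf.~\cite{Kram40}. The net force on the stored mass is then about $K\tau\|d\|_{L^1}$. The input has to balance it, and this moves the solution to distance $K\tau\|d\|_{L^1}/\gamma$ from the origin, where a larger~$K$ is available. The mechanism needs solutions which change sign. Such solutions are part of the framework of~\cite{Berg21} and occur in its simulations.

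The closest work on nonlinear drifts is by Berger and N\"uske~\cite{BergNusk22}. They treat Langevin dynamics with a globally Lipschitz gradient drift by a modified funnel controller, under inequalities which link the design parameters to the potential. One-dimensional Fokker-Planck equations with an exactly prescribed mean, including uniform bounds for the required force, are studied in~\cite{EberNiet17,HerrNiet14}. These works deal with probability densities and have no source term, so the above effect does not arise. We know of no earlier feasibility or impossibility result which combines a nonlinear drift with the disturbances of~\cite{Berg21}.

Several of our tools are standard. We use reflection coupling~\cite{LindRoge86}, localized by exit probabilities as in~\cite[Sec.~2.4]{Eber16}, and a weighted total variation norm as in Harris' theorem~\cite{HairMatt11}. That double wells attain the order of the coupling bounds is observed in~\cite[Sec.~2.3]{Eber16}. The exponential law of metastable exit times is classical~\cite{Day83}; we prove the time-varying version which we need.

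\subsection{Nomenclature}

We write $|\cdot|$ for the Euclidean norm, $e_j$ for the unit vectors, $r^+:=\max\{r,0\}$ and $\sgn 0:=0$. Integrals without a domain are over~$\R^n$. Integrable functions are identified with signed measures, $\|\cdot\|_1$ is the total variation norm, and $\delta_z$ is the Dirac measure at~$z$. With $\phi(x):=x^\top\Gamma x/(2c)$ and $\nabla_\phi p:=e^{-\phi}\nabla(e^\phi p)$, the state spaces of~\cite{Berg21} are
\[
\fH:=L^2(\R^n;e^{\phi}),\qquad \fV:=\{p\in\fH\mid\nabla_\phi p\in\fH^n\},
\]
where $\|p\|_\fH^2=\int e^\phi p^2$ and $\|p\|_\fV^2=\|p\|_\fH^2+\|\nabla_\phi p\|_{\fH^n}^2$. The dual $\fV'$ is taken with pivot space~$\fH$. Each moment of~$|p|$ is bounded by a multiple of~$\|p\|_\fH$. We fix a smooth radial probability density~$\psi$ supported in the closed unit ball. The constant~$C$ may change from line to line.

\subsection{The perturbed Ornstein-Uhlenbeck process}\label{Ssec:class}

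As in~\cite{Berg21}, we assume that $g\in C^1(\R^n;\R^n)$ satisfies, for some $\bar g>0$ and $\theta\in(0,1)$,
\begin{equation}\label{eq:HGP}
|g(v)|\le\bar g|v|\ \text{ for all } v,\qquad \sup_{s\in\R}\chi(s)=\infty,\quad\text{where }\ \chi(s):=\min_{\theta\le|v|\le1}v^\top g(-sv).
\end{equation}
We call $(f,d)$ a \emph{perturbation pair} if
\begin{enumerate}
\item $f:\R_{\ge0}\times\R^n\to\R^n$ is Borel measurable, and $\sup_{t\ge0}|f(t,x)|$ is locally bounded and of order $o(|x|)$ as $|x|\to\infty$,
\item $d\in L^\infty(0,\infty;\fH)$ and $\int d(t,x)\dd x=0$ for almost all $t\ge0$.
\end{enumerate}
Condition~(ii) defines exactly the disturbances of~\cite{Berg21}. Throughout, $p_0\in\fH$ and $\int p_0=1$.

\subsection{Control objective}\label{Ssec:obj}

Let $\yref\in W^{1,\infty}(\R_{\ge0};\R^n)$ and $e:=y-\yref$. Let $\varphi\in C^1(\R_{\ge0};\R)$ be positive on $(0,\infty)$, with $\liminf_{t\to\infty}\varphi(t)>0$ and $|\dot\varphi|\le C(1+\varphi)$, and assume $\varphi(0)|e(0)|<1$. The task is to achieve
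\begin{equation}\label{eq:funnel}
\forall\,t\ge0:\quad\varphi(t)|e(t)|<1
\end{equation}
with a bounded input. The funnel controller is
\begin{equation}\label{eq:con}
u(t)=(N\circ\alpha)\big(|w(t)|^2\big)\,w(t),\qquad w(t)=\varphi(t)e(t),
\end{equation}
where $\alpha\in C^1([0,1);[1,\infty))$ is a bijection and $N\in C^1(\R_{\ge0};\R)$ is a surjection. The general case $P_0:=\int p_0\ne0$ of~\cite{Berg21} reduces to ours upon dividing $p,d,\yref$ by~$P_0$ and replacing $(\varphi,N)$ by $(|P_0|\varphi,\sgn(P_0)N)$.

\subsection{Organization of the present paper}

Section~\ref{Sec:sol} provides the solution theory and a coupling estimate. Feasibility for $\Theta<1$ is proved in Section~\ref{Sec:pos}, and sharpness of this condition in Section~\ref{Sec:sharp}. Section~\ref{Sec:auto} contains the time-invariant example and lists the cases which remain open.

\section{Solutions and their properties}\label{Sec:sol}

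We rotate the coordinates and use $\gamma t$ and $\sqrt{\gamma/c}\,x$ as new variables. This divides $f$ and~$g$ by~$\sqrt{c\gamma}$, multiplies $L(f)$ by~$\sqrt{c/\gamma}$, and divides $\|d(t)\|_1$ by~$\gamma$. It preserves $\Theta$ and all assumptions. In all proofs we therefore assume
\[
c=1,\qquad\Gamma=\diag(\gamma_1,\dots,\gamma_n),\qquad\gamma=\min_j\gamma_j=1.
\]

Let $v:=g(u)$ be locally bounded. A \emph{solution} of~\eqref{eq:FPE} is a function $p\in L^2_{\rm loc}(\R_{\ge0};\fV)\cap W^{1,2}_{\rm loc}(\R_{\ge0};\fV')\subset C(\R_{\ge0};\fH)$ with $p(0)=p_0$ and
\begin{equation}\label{eq:weak}
\langle\dot p,z\rangle=\langle(f+v)p-\nabla_\phi p,\nabla_\phi z\rangle_{\fH^n}+\langle d,z\rangle_\fH
\end{equation}
for all $z\in\fV$ and almost all~$t$. For $f=0$ this is the mild solution of~\cite{Berg21}.

\begin{lemma}\label{Lem:sol}
For every perturbation pair and every locally bounded~$v$ there is a unique solution. It has the following properties.
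\begin{enumerate}
\item We have $\int p(t)=1$ and, with $J(t):=\int f(t,x)p(t,x)\dd x$ and $\bar d(t):=\int x\,d(t,x)\dd x$,
\begin{equation}\label{eq:y}
\dot y=-\Gamma y+v+J+\bar d.
\end{equation}
\item If $|v^1|,|v^2|\le M$ on $[0,t_1]$, then the corresponding solutions satisfy $\|p^1(t)-p^2(t)\|_\fH^2\le C_{M,t_1}\int_0^t|v^1-v^2|^2$ for $t\le t_1$.
\item If $v$ and $\|p(\cdot)\|_1$ are bounded, then $p\in L^\infty(0,\infty;\fH)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Expansion in the Hermite basis of~\cite[Sec.~2]{Berg21} shows that $\fV$ embeds compactly in~$\fH$ and that $\||x|p\|_\fH\le C\|p\|_\fV$. Since $f=o(|x|)$, it follows that $\|fp\|_{\fH^n}\le\eps\|p\|_\fV+C_\eps\|p\|_\fH$ for every $\eps>0$. So the form in~\eqref{eq:weak} is bounded and satisfies G\aa rding's inequality on bounded time intervals. Lions' theorem~\cite[Ch.~3]{LionMage72} gives a unique solution, and
\begin{equation}\label{eq:energy}
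\ddt\|p\|_\fH^2\le-\|p\|_\fV^2+C(1+|v|^2)\|p\|_\fH^2+\|d\|_\fH^2.
\end{equation}
Testing with $e^{-\phi}$ and $x_je^{-\phi}$ gives~(i). The equation for $p^1-p^2$ has the source $\langle(v^1-v^2)p^2,\nabla_\phi z\rangle_{\fH^n}$, so the same estimate and Gr\"onwall's lemma give~(ii). By compactness, $\|p\|_\fH\le\eps\|p\|_\fV+C_\eps\|p\|_1$ for every $\eps>0$. In the situation of~(iii), this turns~\eqref{eq:energy} into $\ddt\|p\|_\fH^2\le-\frac12\|p\|_\fH^2+C$.
\end{proof}

Let $F(t,z)$ be a Borel field of at most linear growth in~$z$, locally uniformly in~$t$, and let $W$ be a Wiener process in~$\R^n$. By~\cite{Vere81} and localization,
\begin{equation}\label{eq:SDE}
{\rm d}Z=\big(-\Gamma Z+F(t,Z)\big)\dd t+\sqrt2\dd W,\qquad Z(s)=z,
\end{equation}
has a unique strong solution~$Z^{s,z}$. For a finite signed measure~$\nu$ put $U_F(t,s)\nu:=\int{\rm Law}(Z^{s,z}(t))\,\nu({\rm d}z)$.

\begin{lemma}\label{Lem:rep}
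Let $\dot m=-\Gamma m+v$, $m(0)=0$. The formula
\begin{equation}\label{eq:rep}
q(t)=U_F(t,0)p_0+\int_0^tU_F(t,s)b(s)\dd s
\end{equation}
holds for $(q,F,b)=(p,f+v,d)$, and also for $(q,F,b)(t,z)=(p,f,d)(t,z+m(t))$.
\end{lemma}
\begin{proof}
Let first $d=0$ and $p_0\ge0$. Testing~\eqref{eq:weak} with the negative part of~$p$ shows $p\ge0$. Thus $p$ is a continuous curve of probability densities which solves a Fokker-Planck equation whose coefficients are integrable against~$p$ on bounded time intervals. By the superposition principle~\cite[Thm.~2.5]{Trev16}, such a curve consists of the marginals of a weak solution of~\eqref{eq:SDE}, and that solution is unique in law. Linearity and Duhamel's formula give the first claim. The second follows by subtracting $m(t)$ from the process.
\end{proof}

The noise part of~\eqref{eq:SDE} is $\xi(t):=\sqrt2\int_s^te^{-\Gamma(t-r)}\dd W(r)$. Its components are independent centered Gaussian processes of variance at most one. For $t\ge s$, $r>0$ and $0<a\le1$ we have
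\begin{equation}\label{eq:gauss}
P\Big(\sup_{[t,t+1]}|\xi_j|\ge r+C\Big)\le2e^{-r^2/2},\qquad P\Big(\sup_{[s,s+a]}|\xi_j|\ge r\Big)\le2e^{-r^2/(Ca)},
\end{equation}
where $C$ depends only on~$\gamma_j$. The first bound is the Borell--TIS inequality~\cite[Thm.~2.1.1]{AdleTayl07}. The second is the exponential inequality for the martingale $e^{\gamma_j(t-s)}\xi_j(t)$.

Next we bound the time for which positive and negative mass can be kept apart. Let $S_{K,r}(a)$ be the probability that the scalar process ${\rm d}Y=(K-Y)\dd t+\sqrt2\dd W_1$, $Y(0)=r$, stays positive on~$[0,a]$. Its mean lifetime $h_K(r)=\int_0^\infty S_{K,r}(a)\dd a$ is given by
\begin{equation}\label{eq:h}
h_K(0)=0,\qquad h_K'(r)=e^{(r-K)^2/2}\int_{r-K}^\infty e^{-b^2/2}\dd b,
\end{equation}
so that $h_K''+(K-r)h_K'=-1$. We have $h_K'(r)\le\sqrt{2\pi}\,e^{((K-r)^+)^2/2}$, with asymptotic equality on $[0,1]$ as $K\to\infty$, and $h_K'(r)\le1/(r-K)$ for $r>K$. Hence, uniformly in $r\ge1$,
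\begin{equation}\label{eq:tau}
h_K(r)=(1+o(1))\,\tau_K+O(\log(2+r)),\qquad\tau_K:=\sqrt{2\pi}\,K^{-1}e^{K^2/2}.
\end{equation}

\begin{lemma}\label{Lem:coup}
If $|F|\le K$ on $[s,t]\times\R^n$ and $|z-z'|\le2r$, then
\[
\|U_F(t,s)(\delta_z-\delta_{z'})\|_1\le2S_{K,r}(t-s).
\]
\end{lemma}
\begin{proof}
If $F$ is Lipschitz in~$z$, couple $Z^{s,z}$ and $Z^{s,z'}$ by reflection~\cite{Eber16,LindRoge86}. Until they meet, half their distance is a process~$\tilde Y$ driven by $\sqrt2$ times a scalar Wiener process, with drift at most $K-\tilde Y$. Driving $Y$ by the same noise gives $\tilde Y\le Y$, and the coupling inequality proves the claim.

In general, mollify $F$ in~$z$ to obtain fields $F_j\to F$ almost everywhere with $|F_j|\le K$. By Girsanov's theorem and Pinsker's inequality,
\[
\|(U_{F_j}-U_F)(t,s)\delta_z\|_1^2\le\tfrac12E\int_s^t|F_j-F|^2\big(r,Z^{s,z}(r)\big)\dd r.
\]
The right-hand side tends to zero because $Z^{s,z}(r)$ has a density for $r>s$.
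\end{proof}

To apply this to a measure $\nu\ne0$ of zero mass, we write
\begin{equation}\label{eq:pair}
\nu=\iint(\delta_z-\delta_{z'})\,\pi({\rm d}z,{\rm d}z'),\qquad\pi:=\frac{2}{\|\nu\|_1}\,\nu^+\otimes\nu^-.
\end{equation}
The measure $\pi$ has marginals $\nu^\pm$ and mass $\|\nu\|_1/2$.

\section{Funnel control}\label{Sec:pos}

The main step is to show that a bounded output implies a bounded~$J$, without any bound on the input.

\begin{proposition}\label{Prop:bibo}
Let $(f,d)$ be a perturbation pair with $\Theta(f,d)<1$. Let $v$ be locally bounded on $[0,\omega)$, where $0<\omega\le\infty$. If $y$ is bounded on $[0,\omega)$, then so are $J$ and $\|p(\cdot)\|_1$.
\end{proposition}
\begin{proof}
Put $D:=\esssup_t\|d(t)\|_1$. Choose $\ell>L(f)$ and $\eta\in(0,1)$ with $\Theta':=\sqrt{2\pi}D\ell(1+\eta)<1$. Let $R$ be large and suppose that $|m|\le R$ on $[0,t_1]$ for some $t_1<\omega$. We work on this interval, in the moving frame $(q,F,b)$ of Lemma~\ref{Lem:rep}. All constants are independent of $R$ and~$t_1$.

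\emph{Step 1}: We derive a moment bound. For large~$R$ we have $|f(t,x)|^2\le2\log(\ell\max\{|x|,R\})$ for all $t$ and~$x$. With $K:=\sqrt{2\log(\ell(1+\eta)R)}$ this gives
\begin{equation}\label{eq:Fbound}
|F(t,z)|\le K\ \text{ if }|z|\le\eta R,\qquad|F(t,z)|\le K+|z|/R\ \text{ for all }z.
\end{equation}
The generator of~\eqref{eq:SDE}, applied to $|z|^4$, is therefore at most
\[
4(n+2)|z|^2-4|z|^4+4|z|^3(K+|z|/R)\le-|z|^4+CK^4.
\]
Let $V(z):=|z|^4/R^4$ and $\eps_R:=CK^4/R^4$. It\^o's formula yields
\begin{equation}\label{eq:lyap}
\begin{aligned}
E\,V(Z^{s,z}(s+a))&\le e^{-a}V(z)+\eps_R,\\
P\Big(\sup_{[s,s+a]}|Z^{s,z}|\ge\eta R\Big)&\le\eta^{-4}\big(V(z)+\eps_Ra\big).
\end{aligned}
\end{equation}
In the norm $\|\nu\|_*:=\int(1+V)\dd|\nu|$ we thus have $\|U_F(t,s)\nu\|_*\le2\|\nu\|_*$. Moreover $\|p_0\|_*\le C$, and $\|b(s)\|_*\le C$ because $|m|\le R$.

\emph{Step 2}: With $a_0:=4\log R$, we show that every $\nu$ of zero mass satisfies
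\begin{equation}\label{eq:contr}
\|U_F(s+a_0+a,s)\nu\|_*\le S_{K,R}(a)\|\nu\|_1+C\eps_R(1+a)\|\nu\|_*,\qquad a\ge0.
\end{equation}
By~\eqref{eq:lyap}, we have $\int V\dd|U_F(t,s)\nu|\le2\eps_R\|\nu\|_*$ for all $t\ge s':=s+a_0$. It remains to bound the total variation. After time~$s'$ we compare $F$ with $F\mathds1_{\{|z|\le\eta R\}}$, to which Lemma~\ref{Lem:coup} applies. The two processes agree until they reach $\{|z|\ge\eta R\}$, so~\eqref{eq:lyap} gives
\[
\|U_F(s'+a,s')(\delta_z-\delta_{z'})\|_1\le2S_{K,R}(a)+C\big(V(z)+V(z')+\eps_Ra\big).
\]
If $|z|$ or $|z'|$ exceeds~$\eta R$, this holds trivially. Applying~\eqref{eq:pair} to $U_F(s',s)\nu$ proves~\eqref{eq:contr}.

\emph{Step 3}: We estimate~\eqref{eq:rep}. Since $S_{K,R}(R^2)\le h_K(R)/R^2\le C/R$, the estimate~\eqref{eq:contr} shows that $U_F$ contracts measures of zero mass by a factor $C/R$ in $\|\cdot\|_*$ over each period of length $A:=a_0+R^2$. We split the integral according to the age $t-s$. Ages below~$a_0$ contribute at most~$Ca_0$. Ages in $[a_0,2A]$ contribute at most $Dh_K(R)+C\eps_RA^2$. Larger ages contribute at most $CA\sum_{j\ge2}(C/R)^j\le C$. Therefore
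\[
\|q(t)\|_*\le Dh_K(R)+C\log^2R.
\]
By~\eqref{eq:Fbound} we have $|F|\le(K+1)(1+V)$. With~\eqref{eq:tau} we obtain, as $R\to\infty$,
\[
|J(t)|\le(K+1)\|q(t)\|_*\le(\Theta'+o(1))R,\qquad t\in[0,t_1].
\]

\emph{Step 4}: By~\eqref{eq:y}, $\ddt(y-m)=-\Gamma(y-m)+J+\bar d$. Since $y$ and $\bar d$ are bounded and $\gamma=1$, it follows that $|m|\le(\Theta'+o(1))R$ on $[0,t_1]$. Fix $R$ so large that this bound is less than~$R$. Then the continuous function~$|m|$, which starts at zero, never reaches~$R$. Hence the bounds of Step~3 hold on all of $[0,\omega)$.
\end{proof}

\begin{theorem}\label{Thm:pos}
Let $(f,d)$ be a perturbation pair with $\Theta(f,d)<1$. Then the closed-loop system~\eqref{eq:FPE},~\eqref{eq:con} has a unique solution on~$\R_{\ge0}$, and
\begin{enumerate}
\item $p\in L^\infty(0,\infty;\fH)$, $u$ is continuous and bounded, and $y\in W^{1,\infty}(\R_{\ge0};\R^n)$,
\item $\exists\,\eps\in(0,1)\ \forall\,t\ge0:\ \varphi(t)|e(t)|\le\eps$.
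\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1}: We construct a maximal solution. Inside the funnel, \eqref{eq:con} makes $g(u)$ a locally Lipschitz function of~$y$. Consider the map which sends a continuous function~$y$ to this input, and then to the output of~\eqref{eq:FPE}. By Lemma~\ref{Lem:sol}\,(i),\,(ii), on a short time interval it is a contraction of a small ball, in the supremum norm, around the current output value. Hence there is a unique maximal solution on some $[0,\omega)$, with $|w|<1$. If $\sup|w|<1$, then $u$ is bounded, so the solution extends beyond any finite~$\omega$. In that case $\omega=\infty$.

\emph{Step 2}: We use the standard funnel argument, cf.~\cite{BergIlch21}. Fix $t_0\in(0,\omega)$. Since $\inf_{t\ge t_0}\varphi(t)>0$, the output is bounded on $[0,\omega)$. By Proposition~\ref{Prop:bibo} and~\eqref{eq:y}, so is $\dot e-g(u)$. The assumptions on~$\varphi$ then give a constant~$C_0$ with
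\[
\tfrac12\ddt|w|^2\le\varphi\,\big(C_0+w^\top g(u)\big)\quad\text{almost everywhere on }[t_0,\omega).
\]
Choose $s$ with $\chi(s)>C_0$. The continuous surjection~$N$ takes the value~$s$ at arbitrarily large arguments. So there is $\eps\in(\theta,1)$ with $\eps>\max_{[0,t_0]}|w|$ and $N(\alpha(\eps^2))=s$. If $|w|=\eps$, then~\eqref{eq:HGP}, applied to~$-w$, gives $w^\top g(u)\le-\chi(s)<-C_0$. By continuity, $|w|$ decreases whenever it is close to~$\eps$. This proves~(ii), and hence $\omega=\infty$ and boundedness of~$u$. The remaining claims follow from~\eqref{eq:y}, Proposition~\ref{Prop:bibo} and Lemma~\ref{Lem:sol}\,(iii).
\end{proof}

\section{Sharpness of the gain condition}\label{Sec:sharp}

In this section $\gamma_1=\gamma_2=1$. We construct a field for which the bound on~$J$ from Section~\ref{Sec:pos} is asymptotically attained. In the moving frame there are two wells at~$\pm Ke_1$, and the disturbance enters far out on the negative $z_1$-axis. Positive mass travels along the axis into the near well. Negative mass is led around that well, on both sides, into the far one. The difficulty is to open this bypass without shortening the lifetime in the wells.

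Fix $D>0$ and put
\[
K=K(t):=\sqrt{\log(1+t)},\qquad R(t):=\sqrt{2\pi}\,D\sqrt{1+t}=DK\tau_K.
\]
The following fields depend only on $(t,z_1,z_2)$. We list their first two components; the others are zero. Let
\begin{align*}
F^0(t,z)&:=\begin{cases}K\,(\sgn z_1,\ 0),&|z_2|\le K/2,\\ K\,(0.95\sgn z_1,\ -0.3\sgn z_2),&|z_2|>K/2,\end{cases}\\
F^1(t,z)&:=\begin{cases}K\,\big(0,\ 0.95\sgn(z_2)\sgn(|z_2|-2)\big),&z_1<-3K,\\ K\,(0.3,\ 0.95\sgn z_2),&-3K\le z_1\le0.1K,\ |z_2|\ge0.9K,\\ F^0(t,z),&\text{otherwise}.\end{cases}
\end{align*}
Both are bounded by~$K$. For a measurable function $\bar v$ with $R/2\le\bar v\le2R$, to be chosen later, let
\[
\dot\rho=-\rho+\bar v,\quad\rho(0)=0,\qquad\hat\rho(t):=\rho\Big(\big(t-\tfrac1{1+t}\big)^+\Big).
\]
Then $R/3\le\rho\le2R$ for large~$t$, and $\hat\rho(t)-\rho(t)\to0$. With $\psi_+:=\psi$ and $\psi_-:=\frac12\psi(\cdot-4e_2)+\frac12\psi(\cdot+4e_2)$ we define
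\begin{equation}\label{eq:Fb}
\begin{aligned}
F(t,z)&:=F^1(t,z)\,\mathds1_{\{z_1+\hat\rho(t)\ge(1+t)^{0.48}\}},\\
b(t,z)&:=\tfrac D2\,(\psi_+-\psi_-)\big(z+\hat\rho(t)e_1\big).
\end{aligned}
\end{equation}
Note that $\|b(t)\|_1=D$, and that the mass and the first moments of $b(t)$ vanish.

In the next two lemmas, $Z=Z^{s,z}$ solves~\eqref{eq:SDE} with this~$F$, the point $z+\hat\rho(s)e_1$ lies in the support of~$\psi_\pm$, and $k:=K(s)$. Asymptotic statements refer to $s\to\infty$ and are uniform in~$z$.

\begin{lemma}\label{Lem:transport}
With probability $1-o(1)$, we have $|(Z_1,Z_2)(s+k^2)-(\mp k,0)|\le k/20$.
\end{lemma}
\begin{proof}
\emph{Step 1}: We reduce the claim to a deterministic one. Only the first two coordinates matter. Cover $[s,s+k^2]$ by consecutive intervals of length~$k^{-1/2}$. With probability at least $1-Ck^{5/2}e^{-\sqrt k/C}$, the oscillation of $\sqrt2W$ on each of them is at most~$1/8$. We work on this event. Let $\tilde W$ be the piecewise linear interpolant of~$\sqrt2W$ and $\zeta:=Z-\sqrt2W+\tilde W$. Then
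\[
|\zeta-Z|\le\tfrac18,\qquad\dot\zeta=-\zeta+F(t,Z)+O(\sqrt k),\qquad K(t)=k+o(1).
\]
We have $\ddt(\zeta_1+\rho)\ge-(\zeta_1+\rho)+R(s)/3$, with initial value at least~$-2$. Hence $\zeta_1+\rho\ge R(s)/(4k^2)$ from time $s+k^{-2}$ on, and from then on $F(t,Z)=F^1(t,Z)$. Before that time $\zeta_2$ moves only by~$O(1/k)$.

Further, $|\zeta_1(t)-e^{-(t-s)}z_1|\le(1+o(1))k$, where $-z_1$ is of order~$e^{k^2/2}$. Also $\dot\zeta_1\ge k$ whenever $\zeta_1\le-2.5k$. So $\zeta_1$ crosses $[-3k-1,-3k+1]$ exactly once, during an interval $[t_1,t_2]$ with $t_2-t_1\le2/k$ and $t_1-s=(\frac12+o(1))k^2$. The first case in the definition of~$F^1$ applies before~$t_1$ and never after~$t_2$.

\emph{Step 2}: We consider $\psi_+$, so $|z_2|\le1$. On $[s+k^{-2},t_1]$ the function $|\zeta_2|$ decreases whenever it lies in $[\frac14,\frac74]$. Hence $|\zeta_2(t_1)|\le\frac74$ and $\zeta_2(t_2)=O(1)$. After~$t_2$ we have $F=(-K,0)$ as long as $\zeta_1\le-k/2$ and $|\zeta_2|\le k/4$. This gives $\zeta_1\le-k+O(\sqrt k)$ and $\zeta_2=O(\sqrt k)$, so these conditions persist. Thus $\zeta(s+k^2)=(-k,0)+O(\sqrt k)$.

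\emph{Step 3}: We consider $\psi_-$, and by symmetry $z_2\in[3,5]$. On $[s+k^{-2},t_1]$ we have $\zeta_2\ge\frac52$ and $F_2=0.95K$, so $\zeta_2(t_1)=0.95k+O(\sqrt k)$. This estimate persists until $\zeta_1$ reaches~$0.05k$, because $F_2$ has the same value in the second case. In that case, and everywhere in $\{z_1>0\}$, we have $F^1_1\ge0.3K$. Therefore $\zeta_1$ exceeds $0.2k$ within time $O(1)$ after~$t_2$ and stays above this level. From then on $F=F^0$ along the path. As $z_2F^0_2\le0$, after a further time $O(1)$ we have $|\zeta_2|\le k/4$, and this persists. Then $F=(K,0)$, and $\zeta(s+k^2)=(k,0)+O(\sqrt k)$.
\end{proof}

\begin{lemma}\label{Lem:storage}
Fix $M>0$. Uniformly for $k^2\le t-s\le M\tau_k$,
\[
E\,F_1(t,Z(t))=\mp k\big(e^{-(t-s)/\tau_k}+o(1)\big).
\]
\end{lemma}
\begin{proof}
Write $\tau:=\tau_k$. On the time interval in question, $0\le K(t)-k\le e^{-k^2/2}$, and $F=F^0$ on $Q:=\{|z_1|<2.9k,\ |z_2|<0.89k\}$. We measure time~$a$ from $s+k^2$. By Lemma~\ref{Lem:transport} and the Markov property, we may start at $a=0$ within distance $k/20$ of $(\mp k,0)$. Let $Y$ solve~\eqref{eq:SDE} from this point with $F^0$ in place of~$F$, and let $\xi$ be its noise part. The equation for~$Y$ is invariant under $z_1\mapsto-z_1$, so it suffices to treat the well at~$(k,0)$. The component $Y_2$ solves an equation of its own, driven by~$W_2$, and is thus independent of~$\xi_1$.

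\emph{Step 1}: We show that, with probability $1-o(1)$, $Y$ stays in~$Q$ and hence equals~$Z$ on $[0,M\tau]$. We have $|Y_1|\le1.05k+|\xi_1|$, so~\eqref{eq:gauss} settles the first coordinate. For the second, let
\[
\Psi(r):=\tfrac12r^2+0.3k(r-0.51k)^+,\qquad G(r):=\int_0^{|r|}e^{\Psi(r')}\int_0^{r'}e^{-\Psi(r'')}\dd r''\dd r'.
\]
The drift of~$Y_2$, multiplied by $\sgn Y_2$, is at most $-\Psi'(|Y_2|)$. So $G(Y_2)$ has drift at most one, and
\[
P\Big(\sup_{[0,M\tau]}|Y_2|\ge0.89k\Big)\le\frac{G(k/20)+M\tau}{G(0.89k)}\le Ce^{k^2/2-\Psi(0.89k-1)}=o(1),
\]
because $\Psi(0.89k)>0.51k^2$.

\emph{Step 2}: We show that the reduction of $F^0_1$ for $|z_2|>K/2$ is negligible. Since $z_2F_2^0\le0$, the process $e^{Y_2^2/3}$ has drift at most $C-e^{Y_2^2/3}$. Hence
\begin{equation}\label{eq:band}
P(|Y_2(a)|>k/2)\le\big(e^{k^2/1200}+C\big)e^{-k^2/12}\le e^{-0.08k^2}.
\end{equation}
Let $T_0$ be the first zero of~$Y_1$. Before~$T_0$ we have
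\begin{equation}\label{eq:before}
Y_1\ge0.95k+\xi_1,\qquad|F_1^0-k|\le e^{-k^2/2}+k\mathds1_{\{|Y_2|>k/2\}}.
\end{equation}
Thus $(k-Y_1)^+\le\min\{k,0.05k+|\xi_1|\}$, and~\eqref{eq:h} gives
\[
h_k'(Y_1)\le\sqrt{2\pi}\,e^{0.05k^2}e^{\min\{k,|\xi_1|\}^2/2}.
\]
The last factor has mean at most $k+1$, since $\xi_1$ has variance at most one. By independence of $\xi_1$ and~$Y_2$,
\begin{equation}\label{eq:resid}
E\big[|F^0_1-k|\,h_k'(Y_1(a))\,\mathds1_{\{T_0>a\}}\big]\le Ck^2e^{-0.03k^2}=o(1).
\end{equation}

\emph{Step 3}: We determine $S(a):=P(T_0>a)$. It\^o's formula and~\eqref{eq:resid} yield
\[
E\big[h_k(Y_1(a))\mathds1_{\{T_0>a\}}\big]=h_k(Y_1(0))-\int_0^aS(a')\dd a'+o(\tau),\qquad a\le M\tau.
\]
By~\eqref{eq:before}, $P(Y_1(a)<1,\,T_0>a)=o(1)$. So by~\eqref{eq:tau} the left-hand side equals $\tau S(a)+o(\tau)$, and $h_k(Y_1(0))=\tau+o(\tau)$. Gr\"onwall's lemma now gives $S(a)=e^{-a/\tau}+o(1)$, uniformly on $[0,M\tau]$.

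By the strong Markov property and the reflection symmetry, the event $\{T_0\le a\}$ contributes nothing to the mean of~$F_1^0$. With~\eqref{eq:band} and~\eqref{eq:before}, this mean is $k(S(a)+o(1))$. Step~1 and $k^2=o(\tau)$ complete the proof.
\end{proof}

\begin{proposition}\label{Prop:J}
Define $q$ by~\eqref{eq:rep} and~\eqref{eq:Fb}, and let $\bar J(t):=\int F(t,z)q(t,z)\dd z$. Then $\bar J$ is locally bounded, and $\bar J_1(t)/R(t)\to-1$ and $\bar J_2(t)\to0$ as $t\to\infty$.
\end{proposition}
\begin{proof}
Local boundedness follows from $\|q(t)\|_1\le\|p_0\|_1+Dt$. Now let $k:=K(t)$ and $\tau:=\tau_k$. The initial density contributes $O(k)$ to~$\bar J_1(t)$. Let $j(a)$ be the integral of $F_1(t,\cdot)$ against $U_F(t,t-a)b(t-a)$. Since $|F|\le k$ up to time~$t$, Lemma~\ref{Lem:coup} and~\eqref{eq:pair} give $|j(a)|\le Dk\,S_{k,3}(a)$. Therefore
\[
\int_0^t|j(a)|\dd a\le Dk\,h_k(3)=(1+o(1))R(t).
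\]
For $a\le M\tau$ we have $K(t-a)=k+o(1/k)$, and hence $\tau_{K(t-a)}/\tau\to1$. So Lemma~\ref{Lem:storage} gives
\[
\int_{k^2}^{M\tau}j(a)\dd a=-\big(1-e^{-M}+o(1)\big)R(t).
\]
Comparing the two formulas, the remaining ages contribute at most $(e^{-M}+o(1))R(t)$ in modulus. As $M$ is arbitrary, the first limit follows.

The functions $F_1$ and~$b$ are even in~$z_2$, and $F_2$ is odd. So only the part of~$p_0$ which is odd in~$z_2$ contributes to~$\bar J_2$. Pairing each point with its mirror image in Lemma~\ref{Lem:coup}, we obtain
\[
|\bar J_2(t)|\le k\int S_{k,|z_2|}(t)\,|p_0(z)|\dd z\le\frac kt\int h_k(|z_2|)\,|p_0(z)|\dd z\le\frac{Ck\tau}{t}\to0.
\]
\end{proof}

We call a map $u\mapsto(f_u,d_u)$ \emph{causal} if, for every~$t$, the restriction of $(f_u,d_u)$ to $[0,t]$ depends only on the restriction of~$u$ to~$[0,t]$.

\begin{theorem}\label{Thm:sharp}
Assume that $\gamma$ is a multiple eigenvalue of~$\Gamma$, and let $D>0$, $p_0$, $\yref$ and $\varphi$ be given. Then there is a causal map from locally bounded inputs~$u$ to perturbation pairs $(f_u,d_u)$ with the following properties.
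\begin{enumerate}
\item We have $\|d_u(t)\|_1=D$ for all~$t$, and $\Theta(f_u,d_u)\le1$.
\item If the output of~\eqref{eq:FPE} for $(u,f_u,d_u)$ satisfies~\eqref{eq:funnel}, then
\[
\liminf_{t\to\infty}\ t^{-1/2}\int_t^{t+1}|u(s)|\dd s>0.
\]
\item For every choice of $\alpha$ and~$N$, one of these pairs is such that~\eqref{eq:FPE},~\eqref{eq:con} has a global solution with unbounded input.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1}: We choose $\bar v:=\min\{2R,\max\{R/2,-\bar J_1\}\}$. This is a valid recursive definition, because $\bar J$ depends on~$\bar v$ only through~$\hat\rho$, whose delay is bounded away from zero on bounded intervals. By Proposition~\ref{Prop:J}, $\bar v=-\bar J_1$ for large~$t$, and $\rho(t)/R(t)\to1$. Apply~\eqref{eq:y} to~$q$ on bounded time intervals. It shows that $\bar y:=\rho e_1+\int z\,q(\cdot,z)\dd z$ solves $\dot{\bar y}=-\Gamma\bar y+\bar ve_1+\bar J$. The forcing term is bounded, so $\bar y$ is bounded.

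\emph{Step 2}: We define the map. Given~$u$, let $m$ be as in Lemma~\ref{Lem:rep} and $\sigma:=m-\rho e_1$. Let $t_e\le\infty$ be the first time at which $\varphi\,|\sigma+\bar y-\yref|=1$. Then $\hat\sigma(t):=\sigma(\min\{t,t_e\})$ is bounded and depends causally on~$u$. Put
\[
(f_u,d_u)(t,x):=(F,b)\big(t,\,x-\rho(t)e_1-\hat\sigma(t)\big).
\]

\emph{Step 3}: We show~(i). The function $d_u(t)$ is a translate of $\frac D2(\psi_+-\psi_-)$ by a vector which is bounded in~$t$, so it is bounded in~$\fH$. If $f_u(t,x)\ne0$, then $|x|\ge(1+t)^{0.48}-C$. Hence $\sup_t|f_u(t,x)|$ is locally bounded and $O(\sqrt{\log|x|})$. Where the first case of~$F^1$ applies and $f_u\ne0$, we have
\[
e^{|f_u|^2/2}\le(1+t)^{0.452}\le C(1+|x|)^{0.95}.
\]
In the other two cases $|x|\ge\rho(t)-3K(t)-C=(1+o(1))R(t)$, and $e^{|f_u|^2/2}\le\sqrt{1+t}$. Thus $L(f_u)\le1/(\sqrt{2\pi}D)$.

\emph{Step 4}: We show~(ii) and~(iii). Up to time~$t_e$, Lemma~\ref{Lem:rep} gives $p(t,x)=q(t,x-m(t))$. Hence $y=\sigma+\bar y$ and
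\begin{equation}\label{eq:reduced}
\dot y=-\Gamma y+g(u)+\bar J(t).
\end{equation}
So~\eqref{eq:funnel} holds if, and only if, $t_e=\infty$. In that case $y$ is bounded, and $\int_t^{t+1}g_1(u)=(1+o(1))R(t)$. Since $|g(u)|\le\bar g|u|$, this proves~(ii).

Finally, consider the ordinary differential equation~\eqref{eq:reduced} under the feedback~\eqref{eq:con}, with $y(0)=\int x\,p_0$. As $\bar J$ is locally bounded, the argument of Step~2 in the proof of Theorem~\ref{Thm:pos} excludes a finite maximal existence time. So there is a global solution $(u,y)$ which satisfies~\eqref{eq:funnel}. For the pair $(f_u,d_u)$ it yields the closed-loop solution of~\eqref{eq:FPE},~\eqref{eq:con}, and $u$ is unbounded by~(ii).
\end{proof}

\section{A time-invariant example}\label{Sec:auto}

The pair in Theorem~\ref{Thm:sharp} varies in time and reacts to the input. At the price of a larger constant, one fixed pair with a smooth time-invariant~$f$ excludes all bounded inputs at once.

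\begin{theorem}\label{Thm:auto}
There is an absolute constant~$\kappa_0$ with the following property. Let $n\ge2$, let $c$, $\Gamma$ and $p_0$ be given, and let $B,\eps>0$. Then there is a perturbation pair of smooth functions $f=f(x)$ and $d=d(t,x)$ with
\[
\limsup_{|x|\to\infty}\frac{|f(x)|}{\sqrt{\log|x|}}\le\kappa_0\sqrt{c\gamma},\qquad\sup_{t\ge0}\|d(t)\|_\fH\le\eps,\qquad\lim_{t\to\infty}\|d(t)\|_\fH=0,
\]
such that every locally bounded input with $\sup_{t\ge0}|y(t)|\le B$ satisfies
\[
\liminf_{t\to\infty}\ t^{-1/6}\int_t^{t+1}|u(s)|\dd s>0.
\]
In particular, if $\inf\varphi>0$ and $B\ge\sup|\yref|+1/\inf\varphi$, then no bounded input achieves~\eqref{eq:funnel}.
\end{theorem}
\begin{proof}
\emph{Step 1}: We define the pair. Order the coordinates so that $\gamma_2=1$. We will choose an absolute constant $a_0\in(0,0.01]$, then $A\ge1$, and finally a large~$T$. Put $\kappa:=16/a_0$ and
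\begin{gather*}
\lambda(t):=\sqrt{\log(T+t)},\qquad k(x_1):=\sqrt{\log(T+x_1^6)},\\
\mu(t):=(T+t)^{-5/6},\qquad I(t):=\int_0^t\mu=6\big((T+t)^{1/6}-T^{1/6}\big).
\end{gather*}
Let $\beta:\R\to[0,1]$ be smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$. Define
\begin{align*}
f(x)&:=\beta\big(|x_2|-1.7k(x_1)\big)\,\big(e_1+\kappa\,k(x_1)\sgn(x_2)\,e_2\big),\\
d(t,x)&:=\mu(t)\Big(\psi(x)-\tfrac12\psi\big(x-1.8\lambda(t)e_2\big)-\tfrac12\psi\big(x+1.8\lambda(t)e_2\big)\Big).
\end{align*}
The field $f$ is smooth and satisfies the growth bound with $\kappa_0=\sqrt6\kappa$. The mass and the first moments of $d(t)$ vanish, and
\[
\|d(t)\|_\fH\le C\mu(t)e^{(1.8\lambda(t)+1)^2/4}\le C(T+t)^{-1/50}.
\]

Fix an input with $|y|\le B$. We claim that, for all~$t$,
\begin{equation}\label{eq:boot}
|J_1(t)+I(t)|\le1,\qquad|J_2(t)|\le\lambda(t)/100.
\end{equation}
By~\eqref{eq:y} this gives $\int_t^{t+1}g_1(u)\ge I(t)-C$, which proves the theorem. Let $\eps_A:=\int_{|x|>A}(1+|x|)|p_0(x)|\dd x$. For large~$T$ the field vanishes on $\{|x|\le A\}$, so $|J_1(0)|\le\eps_A$ and $|J_2(0)|\le C\eps_A\lambda(0)$. Thus~\eqref{eq:boot} holds at $t=0$ if $A$ is large. As $J$ is continuous, it suffices to assume~\eqref{eq:boot} on an interval $[0,t^*]$ and to improve both bounds there by a factor of two. All estimates below are uniform in the input and in~$t^*$, and $o(1)$ refers to $T\to\infty$.

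\emph{Step 2}: We estimate the first coordinate of a particle. Let $X=X^{s,x}$ solve~\eqref{eq:SDE} with $F=f+v$. Eliminating $v$ by~\eqref{eq:y} gives
\begin{equation}\label{eq:X}
X(t)=y(t)+e^{-\Gamma(t-s)}(x-y(s))+\int_s^te^{-\Gamma(t-r)}\big(f(X(r))-J(r)\big)\dd r+\xi(t).
\end{equation}
Let $G_s$ be the event that $|\xi_1(t)|,|\xi_2(t)|\le1.6\lambda(t)$ for all $t\ge s$, that $|\xi_2|\le\lambda(s)/100$ on $[s,s+a_0]$, and that $|\xi_2|\le1$ on $[s,s+\lambda(s)^{-3}]$. We sum~\eqref{eq:gauss} over unit intervals and use $1.6^2/2>5/4$. For a small absolute~$a_0$ this gives
\[
P(G_s^c)\le C(T+s)^{-1/4}.
\]
By~\eqref{eq:boot} and~\eqref{eq:X}, $|X_1(t)|\le2B+2+|x_1|+I(t)+|\xi_1(t)|$. So $|f(X(t))|\le C(\lambda(t)+|x_1|+|\xi_1(t)|)$ once $T^{1/6}\ge B$. H\"older's inequality yields
\begin{equation}\label{eq:bad}
\begin{aligned}
E|f(X(t))|&\le C(1+|x_1|)\lambda(t),\\
E\big[|f(X(t))|\mathds1_{G_s^c}\big]&\le C(1+|x_1|)\lambda(t)(T+s)^{-1/5},
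\end{aligned}
\end{equation}
with $C$ independent of $A$ and~$T$.

Now assume $|x_1|\le A$ and that $G_s$ occurs. Then $X_1(t)=\int_s^te^{-\gamma_1(t-r)}I(r)\dd r+O(\lambda(t))$. The integral is at most~$I(t)$. If $t-s\ge\lambda(s)^{-3}$ and $t\ge T$, it is at least $\lambda(t)^{-3}(T+t)^{1/6}/C$. If $t\le T$, then $k^2\ge\log T\ge\lambda(t)^2-\log2$ in any case. Consequently,
\begin{equation}\label{eq:k}
\begin{aligned}
k(X_1(t))&\le(1+o(1))\lambda(t)&&\text{for }t\ge s,\\
k(X_1(t))&\ge(1-o(1))\lambda(t)&&\text{for }t\ge s+\lambda(s)^{-3}.
\end{aligned}
\end{equation}

\emph{Step 3}: We show that on~$G_s$ a particle with $|x|\le A$ satisfies $f(X(t))=0$ on $[s,t^*]$. For $t-s\le\lambda(s)^{-3}$, \eqref{eq:X} and~\eqref{eq:k} give $|X_2(t)|\le A+2B+2<1.7\sqrt{\log T}$. Afterwards, as long as $f(X)$ has vanished,
\[
|X_2(t)|\le A+2B+1.61\lambda(t)<1.7k(X_1(t)).
\]
By continuity, the particle never reaches the support of~$f$.

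\emph{Step 4}: We show that on~$G_s$ a particle with $|x\mp1.8\lambda(s)e_2|\le1$ satisfies
\begin{equation}\label{eq:outer}
f(X(t))=e_1\pm\kappa\,k(X_1(t))\,e_2\quad\text{on }[s,t^*].
\end{equation}
Consider the upper sign; the other is analogous. By~\eqref{eq:k}, the identity holds as long as $X_2(t)\ge1.72\lambda(t)$. Up to the first time at which this fails, \eqref{eq:X} gives
\[
X_2(t)\ge e^{-a_0}(1.8\lambda(s)-1)-2B-0.02\lambda(t)\ge1.75\lambda(t)\quad\text{if }t-s\le a_0.
\]
If $t-s\ge a_0$, we keep only the contribution of~$f_2$ from $[t-a_0/2,t]$ and obtain
\[
X_2(t)\ge\tfrac14\kappa a_0\lambda(t)-2B-1.61\lambda(t)\ge2\lambda(t).
\]
So there is no such time, and~\eqref{eq:outer} follows.

\emph{Step 5}: We compute $J$ from~\eqref{eq:rep}. For $|x|\le1$, let $X$ and $X^\pm$ start at time~$s$ from $x$ and $x\pm1.8\lambda(s)e_2$, all driven by the same noise. On~$G_s$ we have $X_1^+=X_1^-$ by~\eqref{eq:X} and~\eqref{eq:outer}. Hence
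\[
f(X)-\tfrac12f(X^+)-\tfrac12f(X^-)=-e_1\quad\text{on }G_s.
\]
Integrating $-e_1$ against $\mu(s)\psi(x)$ gives $-I(t)e_1$. The initial mass in $\{|x|\le A\}$ contributes nothing on~$G_0$. For all other terms we use $|f_1|\le1$, the bounds~\eqref{eq:bad}, and $\int_0^\infty\mu(s)(T+s)^{-1/5}\dd s=30T^{-1/30}$. This gives
\[
|J_1(t)+I(t)|+\frac{|J_2(t)|}{\lambda(t)}\le C\big(\eps_A+T^{-1/30}\big),\qquad t\in[0,t^*],
\]
with $C$ independent of $A$ and~$T$. Choosing first $A$ and then $T$ large makes the right-hand side at most~$1/200$, as required.
\end{proof}

\begin{remark}
Neither member of this pair obstructs tracking on its own. For $f=0$ this is~\cite[Thm.~5.1]{Berg21}. For $d=0$, Step~1 in the proof of Proposition~\ref{Prop:bibo} applies with $K=C\sqrt{\log R}$ and gives $|J|\le C\sqrt{\log R}$. Step~4 of that proof and the proof of Theorem~\ref{Thm:pos} then go through unchanged.
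\end{remark}

\begin{remark}
The constructions leave some cases open. They do not cover $n=1$, and the fields are not gradients. They also do not decide whether the constant in Theorem~\ref{Thm:pos} can be improved when $\gamma$ is a simple eigenvalue or when $f$ is time-invariant. For $n\ge2$, Theorem~\ref{Thm:auto} shows that the order $\sqrt{\log|x|}$ is optimal in these two cases as well.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AdleTayl07}
{\sc R.~J. Adler and J.~E. Taylor}, {\em Random Fields and Geometry}, Springer, New York, 2007.

\bibitem{Berg21}
{\sc T.~Berger}, {\em Funnel control of the Fokker-Planck equation for a multi-dimensional Ornstein-Uhlenbeck process}, SIAM J. Control Optim., 59 (2021); arXiv:2005.13377.

\bibitem{BergIlch21}
{\sc T.~Berger, A.~Ilchmann, and E.~P. Ryan}, {\em Funnel control of nonlinear systems}, Math. Control Signals Systems, 33 (2021), pp.~151--194.

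\bibitem{BergNusk22}
{\sc T.~Berger and F.~N\"uske}, {\em Funnel control for Langevin dynamics}, arXiv:2211.07232, 2022.

\bibitem{Day83}
{\sc M.~V. Day}, {\em On the exponential exit law in the small parameter exit problem}, Stochastics, 8 (1983), pp.~297--323.

\bibitem{Eber16}
{\sc A.~Eberle}, {\em Reflection couplings and contraction rates for diffusions}, Probab. Theory Related Fields, 166 (2016), pp.~851--886; arXiv:1305.1233.

\bibitem{EberNiet17}
{\sc S.~Eberle, B.~Niethammer, and A.~Schlichting}, {\em Gradient flow formulation and longtime behaviour of a constrained Fokker-Planck equation}, Nonlinear Anal., 158 (2017), pp.~142--167; arXiv:1612.01427.

\bibitem{HairMatt11}
{\sc M.~Hairer and J.~C. Mattingly}, {\em Yet another look at Harris' ergodic theorem for Markov chains}, in Seminar on Stochastic Analysis, Random Fields and Applications VI, Birkh\"auser, Basel, 2011, pp.~109--117.

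\bibitem{HerrNiet14}
{\sc M.~Herrmann, B.~Niethammer, and J.~J.~L. Vel\'azquez}, {\em Rate-independent dynamics and Kramers-type phase transitions in nonlocal Fokker-Planck equations with dynamical control}, Arch. Ration. Mech. Anal., 214 (2014), pp.~803--866; arXiv:1212.3128.

\bibitem{IlchRyan02}
{\sc A.~Ilchmann, E.~P. Ryan, and C.~J. Sangwin}, {\em Tracking with prescribed transient behaviour}, ESAIM Control Optim. Calc. Var., 7 (2002), pp.~471--493.

\bibitem{Kram40}
{\sc H.~A. Kramers}, {\em Brownian motion in a field of force and the diffusion model of chemical reactions}, Physica, 7 (1940), pp.~284--304.

\bibitem{LindRoge86}
{\sc T.~Lindvall and L.~C.~G. Rogers}, {\em Coupling of multidimensional diffusions by reflection}, Ann. Probab., 14 (1986), pp.~860--872.

\bibitem{LionMage72}
{\sc J.-L. Lions and E.~Magenes}, {\em Non-Homogeneous Boundary Value Problems and Applications, Vol.~I}, Springer, Berlin, 1972.

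\bibitem{Trev16}
{\sc D.~Trevisan}, {\em Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients}, Electron. J. Probab., 21 (2016), paper no.~22.

\bibitem{Vere81}
{\sc A.~Yu. Veretennikov}, {\em On strong solutions and explicit formulas for solutions of stochastic integral equations}, Math. USSR-Sb., 39 (1981), pp.~387--403.

\end{thebibliography}

\end{document}
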